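# Sequential Quadratic Programming for Generic Combinatorial Nonlinear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

A combinatorial nonlinear program minimizes a smooth function $f$ subject to $g(x)\in Z$, where $Z$ is closed and possibly non-convex. Scholtes showed that sequential quadratic programming (SQP) converges locally quadratically under four assumptions at the solution: local star-shapedness of $Z$, linear independence, strict complementarity and a second order condition. We prove that, for $C^\infty$ data and almost every linear perturbation of $f$ and constant perturbation of $g$, the first assumption suffices. Every local minimizer at which it holds has a unique multiplier, and SQP, with the usual restriction to short steps, is locally well defined and quadratically convergent. The set $Z$ need not be semialgebraic or a finite union of convex sets. The underlying pointwise theorem contains Scholtes' result and shows that the combinatorial constraint of the subproblem may be replaced by a suitable convex one. Generically, linear independence can take the place of star-shapedness if the subproblems are solved globally in a small ball. Without either assumption the method can break down for a set of perturbations of positive measure.

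## 1 Introduction

Many optimization models combine smooth functions with a choice between alternatives. Complementarity constraints, max-min constraints and disjunctions of convex conditions are familiar cases. Scholtes [14] proposed to write such models with a constraint $g(x)\in Z$, in which the map $g$ carries the nonlinearity and the set $Z$ the alternatives. His version of SQP linearizes $g$ and leaves $Z$ intact. He obtained local quadratic convergence when $Z$ is locally star-shaped, the active gradients are linearly independent, strict complementarity holds and a second order condition is satisfied, and he asked whether these assumptions can be relaxed.

For standard nonlinear programs such assumptions are justified by the fact that they hold for almost every perturbation of the data, as shown by Spingarn and Rockafellar [16]. See [15] for linear independence in the case of complementarity constraints. For general $Z$ this justification is lost. Linear independence is impossible when more components of $g$ are active than there are variables, and strict complementarity in the sense of [14] fails at every boundary point of a disc. Perturbing the data cures neither defect.

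Later work proceeds along two lines. The first weakens the assumptions at a given solution, following Bonnans [2]. Mohammadi, Mordukhovich and Sarabi [8] treat parabolically regular convex sets under a second order condition, uniqueness of the multiplier and a calmness condition. Nurkanović [10] removes strict complementarity from Scholtes' theorem for complementarity constraints, keeping a constraint qualification and a second order condition. The piecewise SQP method of Luo, Pang and Ralph [6] also belongs here. The second line asks what is true for almost all perturbations. The closest result is that of Drusvyatskiy, Ioffe and Lewis [4], who extend [1] and obtain unique multipliers, active manifolds and second order sufficiency for generic semialgebraic composite problems. Their proofs use stratifications. They also point out that without semialgebraicity, strong regularity can fail for every perturbation even in convex problems.

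We show that the conclusion of Scholtes' theorem is generic although its assumptions are not. For any closed $Z$, any $C^\infty$ data and almost every perturbation, SQP converges locally quadratically at *all* local minimizers where $Z$ is locally star-shaped. The result is deduced from a pointwise theorem that contains the one in [14]. It does not contain the pointwise results of [8, 10], which also apply to certain exceptional parameters.

The main difficulty is the non-convexity of $Z$. Near a solution, $Z$ may consist of uncountably many convex pieces. Arguing piece by piece would give neither a null exceptional set nor uniform constants. We instead enclose $Z$ locally between two convex sets, its kernel and its convex hull. Generically these have the same multiplier and the same second order behaviour at the solution, and this controls all nearby normals of $Z$ at once.

The tools for the two convex sets are classical. We use the parametrization of Minty [7] and Robinson [12] together with almost everywhere differentiability, as in Mignot's theorem [13, Theorem 9.65]. We also need an auxiliary lemma of Sard type, which we prove by the method of Morse [9]. The passage from an error bound to the convergence of SQP follows [2].

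Section 2 states the main result and gives examples. Section 3 introduces the pointwise condition. Section 4 derives its consequences for multipliers and optimality, and Section 5 those for SQP. In Section 6 we prove that the condition is generic. Section 7 deals with decomposition and with sets that are not star-shaped.

## 2 Problem Statement and Main Result

Throughout, $f:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^n\to\mathbb R^m$ are of class $C^\infty$ and $Z\subseteq\mathbb R^m$ is closed. We consider
$$\min\ f(x)\quad\text{s.t.}\quad g(x)\in Z,\tag{1}$$
with Lagrangian $L(x,\lambda)=f(x)+\lambda^\top g(x)$. The Jacobian $\nabla g(x)$ is an $m\times n$ matrix.

The following notions come from [14].

- $Z$ is *locally star-shaped* at $\bar z\in Z$ if the segment $[\bar z,z]$ lies in $Z$ for all $z\in Z$ near $\bar z$.
- A feasible $x$ is *stationary* if $d=0$ locally minimizes $\nabla f(x)^\top d$ subject to $g(x)+\nabla g(x)d\in Z$.
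- $\lambda$ is a *multiplier* at a feasible $x$ if $\nabla_xL(x,\lambda)=0$ and $g(x)$ locally maximizes $\lambda^\top z$ over $Z$. A point with a multiplier is stationary.
- A component $z_i$ is *inactive* at $\bar z$ if, near $\bar z$, membership of $Z$ does not depend on it. Otherwise it is *active*. A feasible $x$ is *regular* if the gradients of the components active at $g(x)$ are linearly independent.

The theorem of [14, Section 5] concerns a point $x^*$ with multiplier $\lambda^*$ and assumes:

- **(A1)** $Z$ is locally star-shaped at $g(x^*)$.
- **(A2)** $x^*$ is regular.
- **(A3)** $g(x^*)$ remains a local maximizer of $\lambda^{*\top}z$ over $Z$ under all small changes of the active components of $\lambda^*$.
- **(A4)** $\nabla^2_{xx}L(x^*,\lambda^*)$ is positive definite on the null space of the active gradients.

For a closed set $Y$, a vector $\mu$ is a Fréchet normal at $z\in Y$ if $\mu^\top(y-z)\le o(\|y-z\|)$ for $y\in Y$. The normal cone $N_Y(z)$ consists of all limits of Fréchet normals at points tending to $z$. For convex $Y$ it is the usual normal cone. We use the following standard fact [13, Theorems 6.12 and 6.14].

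**Multiplier rule.** *Let $\varphi,h$ be smooth and let $x$ locally minimize $\varphi$ subject to $h(x)\in Y$. If no nonzero $\nu\in N_Y(h(x))$ satisfies $\nabla h(x)^\top\nu=0$, then $\nabla\varphi(x)+\nabla h(x)^\top\mu=0$ for some $\mu\in N_Y(h(x))$.*

The SQP subproblem over $Y$ at $(x,\lambda)$ is
$$\min_d\ \nabla f(x)^\top d+\tfrac12d^\top\nabla^2_{xx}L(x,\lambda)d\quad\text{s.t.}\quad g(x)+\nabla g(x)d\in Y.\tag{2}$$
An *SQP step over $Y$* leads from $(x,\lambda)$ to any pair $(x+d,\mu)$ with
$$z:=g(x)+\nabla g(x)d\in Y,\qquad \mu\in N_Y(z),\qquad \nabla_xL(x,\mu)+\nabla^2_{xx}L(x,\lambda)d=0.\tag{3}$$
Unless stated otherwise, $Y=Z$. Every stationary point of (2) with a multiplier satisfies (3), so the steps of [14] are included. Given a reference pair $(x^*,\lambda^*)$, we write
$$e(x,\lambda)=\|x-x^*\|+\|\lambda-\lambda^*\|.$$

We embed (1) in the family
$$\min\ f(x)-a^\top x\quad\text{s.t.}\quad g(x)+b\in Z.\tag{4}$$
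All the notions above apply to each member of this family. "Almost every" refers to Lebesgue measure.

**Theorem 2.1** *For almost every $(a,b)\in\mathbb R^n\times\mathbb R^m$, problem (4) has the following properties at every local minimizer and every stationary point $x^*$ such that $Z$ is locally star-shaped at $z^*=g(x^*)+b$.*

1. *The point $x^*$ is stationary and has exactly one multiplier $\lambda^*$.*
2. *There are $\varepsilon,c>0$ such that every SQP step with $e(x,\lambda)\le\varepsilon$ and $\|d\|\le\varepsilon$ satisfies*
$$e(x+d,\mu)\le c\,e(x,\lambda)^2.\tag{5}$$
*Every SQP sequence with $x^k\to x^*$ converges Q-quadratically to $(x^*,\lambda^*)$.*
3. *If $x^*$ is a local minimizer, then from every $(x,\lambda)$ near $(x^*,\lambda^*)$ there is an SQP step with $\|d\|\le\varepsilon$ in which $d$ is a local minimizer of the subproblem. Thus SQP with steps of length at most $\varepsilon$ is locally well defined and Q-quadratically convergent.*
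4. *If $x^*$ is a local minimizer, then there are $\sigma>0$ and a ball $B$ with $z^*\in\operatorname{int}B$ such that the objective exceeds its value at $x^*$ by at least $\sigma\|x-x^*\|^2$ at all $x$ near $x^*$ with $g(x)+b\in\operatorname{conv}(Z\cap B)$.*

*Moreover, any point of (1) that satisfies (A1)–(A4) is a local minimizer with these four properties.*

### 2.1 Sample Problems

A finite union of closed convex sets is locally star-shaped everywhere, so for such sets the theorem covers all local minimizers. Our first example shows how far it reaches beyond (A1)–(A4).

Let $F\subset[0,1]$ be a Cantor set of positive measure containing $0$ and $1$. Enumerate its gaps and choose $j$ points in the $j$-th gap. For each chosen point $s$, let $\varphi_s$ be the convex function that equals $t^2$ at $t=s$ and outside the gaps, and is affine on each remaining interval. Put $\varphi=\min_s\varphi_s$ and
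$$Z=\operatorname{epi}\varphi=\bigcup_s\operatorname{epi}\varphi_s .$$
A point of $Z$ whose first coordinate is outside the gaps belongs to all the pieces. Near any other point, $Z$ is a finite union of closed convex sets. Hence $Z$ is locally star-shaped everywhere. On the other hand, no two of the points $(s,s^2)$ over the same gap are joined by a segment in $Z$. So near any $(t,t^2)$ with $t\in F$, the set $Z$ has infinitely many re-entrant corners and is not a finite union of convex sets.

Now take $n=1$, $f(x)=x$ and $g(x)=(x^2,x)$. Let $t\in F\cap(0,1)$, $|x^*|<1/4$, $a<1$ and $b=(t-x^{*2},\,t^2-x^*)$. Since $\varphi$ is 2-Lipschitz on $[0,1]$, the function $x+b_2-\varphi(x^2+b_1)$ increases strictly through zero at $x^*$. Thus $x^*$ is a local minimizer, with $z^*=(t,t^2)$. These parameters form a set of positive measure, because $(t,x^*)\mapsto b$ has Jacobian determinant $4tx^*-1\ne0$. Both components are active, so (A2) fails for all of them. Theorem 2.1 applies to almost all of them.

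The exceptional null set can be dense. Let $Z=\sum_j2^{-j}[0,u_j]$, where the $u_j$ are dense in the unit circle, and let $f=0$ and $g(x)=x$. For a dense set of $a$ the minimizers fill a segment, and property 4 fails.

Finally, star-shapedness cannot simply be deleted. Let $Z=F\times\{0\}$ and $g(x)=(x^2,x)$. The condition $b_1+b_2^2\in F$ holds on a set of positive measure, and then $x^*=-b_2$ is the only feasible point. The subproblem at $x$ is feasible if and only if $b_1+b_2^2-(x-x^*)^2\in F$. There is therefore no SQP step from an open dense set of starting points.

## 3 Some Geometric Terminology

### 3.1 Frames and Models

**Definition 3.1** *A frame is a pair $(B,K)$, where $B$ is a closed ball and $K\subseteq Z\cap B$ is a nonempty compact convex set with $[k,z]\subseteq Z$ for all $k\in K$ and $z\in Z\cap B$. The frame covers the points of $K\cap\operatorname{int}B$. Its hull is $C=\operatorname{conv}(Z\cap B)$. Its models are $Z$ and all closed convex sets $Y$ with $K\subseteq Y\subseteq C$.*

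**Lemma 3.1** *Countably many frames cover all points at which $Z$ is locally star-shaped.*

**Proof.** For a ball $B$ with rational centre and radius, consider the kernel
$$K_B=\{k\in Z\cap B\mid [k,z]\subseteq Z\text{ for all }z\in Z\cap B\}.$$
It is compact. It is also convex, as observed by Brunn [3]: if $k,k'\in K_B$ and $z\in Z\cap B$, then joining $k$ to the points of $[k',z]$ shows that the whole triangle lies in $Z\cap B$. If $Z$ is locally star-shaped at $\bar z$, then $\bar z\in K_B$ for every sufficiently small such ball with $\bar z\in\operatorname{int}B$. Q.E.D.

Fix a frame. We call a pair $(z,\mu)$ *admissible* if
$$z\in C\qquad\text{and}\qquad\mu^\top(k-z)\le0\quad\text{for all }k\in K.$$
Admissibility is preserved under limits and under positive scaling of $\mu$. We write $P_K$ and $P_C$ for the Euclidean projections and define the closed *contact set*
$$E=\{w\in\mathbb R^m\mid P_C(w)\in K\}.$$
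The next lemma allows us to treat all the pieces of $Z$ at once.

**Lemma 3.2** *If $Y$ is a model, $z\in Y\cap\operatorname{int}B$ and $\mu\in N_Y(z)$, then $(z,\mu)$ is admissible. Every admissible pair satisfies*
$$\|z-P_C(z+\mu)\|\le2\operatorname{dist}(z+\mu,E).\tag{6}$$

**Proof.** The first claim is clear for convex models. For $Y=Z$ it holds for Fréchet normals because $[z,k]\subseteq Z$, and it passes to limits.

Let $(z,\mu)$ be admissible and $w=z+\mu$. Let $w'$ be a point of $E$ nearest to $w$, and put $k=P_C(w')$ and $\nu=w'-k$. Since $k\in K$, we have $\mu^\top(z-k)\ge0$. Since $z\in C$ and $\nu\in N_C(k)$, we have $\nu^\top(z-k)\le0$. Therefore
$$(w-w')^\top(z-k)=\|z-k\|^2+(\mu-\nu)^\top(z-k)\ge\|z-k\|^2,$$
so $\|z-k\|\le\|w-w'\|$. As $P_C$ is nonexpansive, also $\|k-P_C(w)\|\le\|w-w'\|$. Q.E.D.

### 3.2 Simple Stationary Points

For a pair $(x^*,\lambda^*)$ in problem (1) we abbreviate
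$$z^*=g(x^*),\quad w^*=z^*+\lambda^*,\quad J=\nabla g(x^*),\quad H=\nabla^2_{xx}L(x^*,\lambda^*).$$

**Definition 3.2** *The point $x^*$ is simple with respect to a frame covering $z^*$ if there is $\lambda^*\in N_C(z^*)$ with $\nabla_xL(x^*,\lambda^*)=0$ such that*

- *(S1) $\operatorname{dist}(w,E)=o(\|w-w^*\|)$ as $w\to w^*$;*
- *(S2) $P_C$ is differentiable at $w^*$, with Jacobian $D$;*
- *(S3) the matrix $M=\begin{pmatrix}H&J^\top(I-D)\\-J&D\end{pmatrix}$ is nonsingular.*

In this situation $P_C(w^*)=z^*$ and $\lambda^*$ is a multiplier, so $x^*$ is stationary. Differentiability is required at the single point $w^*$ only. With a simple point we associate the quadratic form and the subspace
$$Q(\xi,\omega)=\xi^\top H\xi+\omega^\top D(I-D)\omega,\qquad T=\{(\xi,\omega)\mid J\xi=D\omega\},$$
and the second order condition
$$Q(\xi,\omega)>0\quad\text{for all }(\xi,\omega)\in T\text{ with }\xi\ne0.\tag{7}$$

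**Proposition 3.1** *Under (A1)–(A4), the point $x^*$ is simple and satisfies (7).*

**Proof.** Let $\mathcal A$ and $\mathcal I$ index the active and inactive components. Near $z^*$, membership of $Z$ depends on $z_{\mathcal A}$ only, and hence $\lambda^*_{\mathcal I}=0$. By (A1), a small ball $B$ centred at $z^*$ forms a frame with $K=\{z\in B\mid z_{\mathcal A}=z^*_{\mathcal A}\}$.

Since $[z^*,z]\subseteq Z$ for $z\in Z\cap B$, a linear function with a local maximum over $Z$ at $z^*$ attains its maximum over $C$ there. Thus (A3) gives $P_C(w)=(w_{\mathcal I},z^*_{\mathcal A})\in K$ for all $w$ near $w^*$. So (S1) and (S2) hold, and $D$ is the coordinate projection onto the inactive components.

On $T$ we have $J_{\mathcal A}\xi=0$ and $Q=\xi^\top H\xi$, so (A4) gives (7). The equation $M(\xi,\omega)=0$ reads
$$H\xi+J_{\mathcal A}^\top\omega_{\mathcal A}=0,\qquad J_{\mathcal A}\xi=0,\qquad\omega_{\mathcal I}=J_{\mathcal I}\xi.$$
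It implies $\xi=0$ by (A4), and then $\omega=0$ by (A2). Q.E.D.

## 4 Lagrange Multipliers and Optimality

In this section and the next, $x^*$ is a simple point of (1) with respect to a fixed frame.

**Proposition 4.1** *The multiplier $\lambda^*$ is unique, and there are $\kappa,\gamma>0$ with the following properties.*

1. *If $(z,\mu)$ is admissible and $(x,z,\mu)$ is near $(x^*,z^*,\lambda^*)$, then*
$$e(x,\mu)\le\kappa\big(\|\nabla_xL(x,\mu)\|+\|z-g(x)\|\big).\tag{8}$$
2. *If $(z,\mu)$ is admissible and $(x,z)$ is near $(x^*,z^*)$, then*
$$\|\mu\|\le\gamma\|\nabla g(x)^\top\mu\|.\tag{9}$$
3. *If $(z^j,\mu^j)$ are admissible, $(x^j,z^j)\to(x^*,z^*)$ and $\nabla g(x^j)^\top\mu^j\to-\nabla f(x^*)$, then $\mu^j\to\lambda^*$.*

**Proof.** Put $\xi=x-x^*$ and $\omega=z+\mu-w^*$. By (6), (S1) and (S2),
$$z-z^*=D\omega+o(\|\omega\|),\qquad\mu-\lambda^*=(I-D)\omega+o(\|\omega\|),$$
uniformly over admissible pairs. Consequently
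$$\big(\nabla_xL(x,\mu),\,z-g(x)\big)=M(\xi,\omega)+o(\|\xi\|+\|\omega\|),$$
and (S3) yields (8).

The set $\Lambda=\{\mu\in N_K(z^*)\mid\nabla_xL(x^*,\mu)=0\}$ is convex, and by (8) it has $\lambda^*$ as an isolated point. Hence $\Lambda=\{\lambda^*\}$. Every multiplier lies in $\Lambda$ by Lemma 3.2, which proves uniqueness.

If statement 2 were false, normalizing and passing to a limit would give a unit vector $\nu\in N_K(z^*)$ with $J^\top\nu=0$. Then $\lambda^*+\nu\in\Lambda$, a contradiction. In statement 3, the $\mu^j$ are bounded by (9) and their cluster points lie in $\Lambda$. Q.E.D.

We next show that the two convex sets of the frame cannot disagree about local optimality. For $S\in\{K,C\}$ define the locally Lipschitz map
$$\Phi_S(x,w)=\big(\nabla f(x)+\nabla g(x)^\top(w-P_S(w)),\ P_S(w)-g(x)\big).\tag{10}$$

**Proposition 4.2** *The following statements are equivalent.*

- *(a) $x^*$ locally minimizes $f$ subject to $g(x)\in K$.*
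- *(b) $x^*$ is a local minimizer of (1).*
- *(c) For some $\sigma>0$, $f(x)\ge f(x^*)+\sigma\|x-x^*\|^2$ for all $x$ near $x^*$ with $g(x)\in C$.*
- *(d) Condition (7) holds.*

**Proof.** The implications (c)⇒(b)⇒(a) are immediate. We prepare the other two with an expansion.

The pair $(P_K(w),w-P_K(w))$ is admissible. By (6) and (S1), $P_K$ therefore also has Jacobian $D$ at $w^*$. For $S\in\{K,C\}$, the function $\frac12\|w-P_S(w)\|^2$ has gradient $w-P_S(w)$, which is differentiable at $w^*$. Hence $D$ is symmetric and, with $\Delta=P_S(w^*+\omega)-z^*$,
$$\tfrac12\|\lambda^*+\omega-\Delta\|^2=\tfrac12\|\lambda^*\|^2+\lambda^{*\top}\omega+\tfrac12\omega^\top(I-D)\omega+o(\|\omega\|^2).$$
Expanding the left side and using $\omega-\Delta=(I-D)\omega+o(\|\omega\|)$ gives
$$\lambda^{*\top}\big(z^*-P_S(w^*+\omega)\big)=\tfrac12\omega^\top D(I-D)\omega+o(\|\omega\|^2).\tag{11}$$
Taylor's formula for $L(\cdot,\lambda^*)$ gives
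$$f(x)-f(x^*)=\tfrac12(x-x^*)^\top H(x-x^*)+\lambda^{*\top}(z^*-g(x))+o(\|x-x^*\|^2).\tag{12}$$

(a)⇒(d). We have $\Phi_K((x^*,w^*)+s)=Ms+R(s)$, where $R$ is continuous and $R(s)=o(\|s\|)$. Let $v=(\xi,\omega)\in T$. For small $t>0$, the map $s\mapsto tv-M^{-1}R(s)$ sends the ball of radius $t$ about $tv$ into itself. Brouwer's theorem provides points
$$(x_t,w_t)=(x^*,w^*)+tv+o(t)\qquad\text{with}\qquad\Phi_K(x_t,w_t)=tMv.$$
The second block of $Mv$ vanishes, so $g(x_t)=P_K(w_t)\in K$. By (a), (11) and (12),
$$0\le f(x_t)-f(x^*)=\tfrac12t^2Q(v)+o(t^2).$$
Thus $Q\ge0$ on $T$.

If $Q(v)=0$, then $v$ minimizes $Q$ on $T$. So there is $\eta$ with $H\xi+J^\top\eta=0$ and $D(I-D)\omega=D\eta$. The vector $\omega'=D\omega+\eta$ satisfies $D\omega'=D\omega=J\xi$ and $(I-D)\omega'=\eta$. Hence $M(\xi,\omega')=0$, and $\xi=0$.

(d)⇒(c). If (c) fails, there are $x^j$ with $t_j=\|x^j-x^*\|\to0$, $t_j>0$, $g(x^j)\in C$ and $f(x^j)-f(x^*)\le t_j^2/j$. We may assume $(x^j-x^*)/t_j\to\xi\ne0$. Fix any $\omega\in\mathbb R^m$ and put
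$$z^j=P_C(w^*+t_j\omega),\qquad\lambda^j=w^*+t_j\omega-z^j\in N_C(z^j).$$
Since $\lambda^{j\top}(z^j-g(x^j))\ge0$,
$$\lambda^{*\top}(z^*-g(x^j))\ge\lambda^{*\top}(z^*-z^j)+(\lambda^j-\lambda^*)^\top(g(x^j)-z^j).$$
Insert this in (12), divide by $t_j^2$ and use (11). In the limit,
$$0\ge\tfrac12Q(\xi,\omega)+\omega^\top(I-D)(J\xi-D\omega).$$
Letting $\omega$ range over $\ker D$ shows that $J\xi\perp\ker D$. As $D$ is symmetric, we can then choose $\omega$ with $D\omega=J\xi$. This gives $Q(\xi,\omega)\le0$, contrary to (7). Q.E.D.

## 5 Convergence of the SQP Method

We can now prove the pointwise theorem. Its constants and neighbourhoods do not depend on the model, so the model may change from one iteration to the next.

**Theorem 5.1** *Let $x^*$ be a simple point of (1). There are $\varepsilon,c>0$ such that the following statements hold.*

1. *Every SQP step over a model with $e(x,\lambda)\le\varepsilon$ and $\|d\|\le\varepsilon$ satisfies (5).*
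2. *Every sequence of SQP steps over models with $x^k\to x^*$ converges Q-quadratically to $(x^*,\lambda^*)$.*
3. *If $x^*$ is a local minimizer, then for all $(x,\lambda)$ near $(x^*,\lambda^*)$ and every model, (2) has a local minimizer $d$ with $\|d\|\le\varepsilon$ that satisfies (3) for some $\mu$.*

**Proof.** Consider a step as in statement 1, and write $e=e(x,\lambda)$ and $e_+=e(x+d,\mu)$. For small $\varepsilon$, the point $z$ in (3) is near $z^*$, so $(z,\mu)$ is admissible. By (3) and statement 3 of Proposition 4.1, $e_+$ tends to zero uniformly as $\varepsilon\to0$. Taylor's formula and (3) give $z-g(x+d)=O(\|d\|^2)$ and
$$\nabla_xL(x+d,\mu)=\big(\nabla^2_{xx}L(x,\mu)-\nabla^2_{xx}L(x,\lambda)\big)d+O(\|d\|^2).$$
Since $\|d\|+\|\mu-\lambda\|\le e+e_+$, the bound (8) yields
$$e_+\le c'(e+e_+)^2\le2c'e^2+2c'e_+^2$$
for a constant $c'$. For small $\varepsilon$ the last term is at most $e_+/2$, which proves (5).

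In statement 2 we have $d^k\to0$. For large $k$, (3) and (9) give
$$\|\lambda^{k+1}\|\le\gamma\|\nabla f(x^k)+\nabla^2_{xx}L(x^k,\lambda^k)d^k\|\le\gamma'+\tfrac12\|\lambda^k\|$$
with a constant $\gamma'$. The multipliers are thus bounded, so $\nabla^2_{xx}L(x^k,\lambda^k)d^k\to0$. Proposition 4.1 shows that $\lambda^k\to\lambda^*$, and statement 1 applies.

For statement 3 we first show that (2) has feasible points close to zero. Let $\hat d$ minimize
$$\operatorname{dist}(g(x)+\nabla g(x)d,K)+\tfrac12\|d\|^2.$$
The minimum is at most $\|g(x)-z^*\|$, so $\hat d\to0$ as $x\to x^*$. Suppose the distance at $\hat d$ were positive. Then $\nabla g(x)^\top\nu+\hat d=0$ for a unit normal $\nu$ to $K$ at a point near $z^*$, and (9) would give $1\le\gamma\|\hat d\|$. Hence, for $x$ near $x^*$, $\hat d$ is feasible for $K$ and so for every model.

The subproblem at $(x^*,\lambda^*)$ is itself of the form (1), with objective
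$$q(d)=\nabla f(x^*)^\top d+\tfrac12d^\top Hd.$$
At $d=0$ it has the same $z^*,\lambda^*,J,H$ and $D$ as the original problem. Applying Proposition 4.2 to both problems, we find $\rho>0$ such that $q(d)>0$ whenever $0<\|d\|\le\rho$ and $z^*+Jd\in C$. Reduce $\rho$ so that $g(x)+\nabla g(x)d\in\operatorname{int}B$ for $\|d\|\le\rho$ and $x$ near $x^*$.

Now minimize (2) under the additional bound $\|d\|\le\rho$. Let $(x,\lambda)\to(x^*,\lambda^*)$, with arbitrary models. Every cluster point $\bar d$ of the minimizers satisfies $z^*+J\bar d\in C$, and comparison with $\hat d$ gives $q(\bar d)\le0$. So $\bar d=0$. The minimizers therefore tend to zero uniformly and are eventually local minimizers of (2). By Lemma 3.2 and (9), the multiplier rule applies and supplies $\mu$. Q.E.D.

## 6 Generic Problems

### 6.1 A Constraint Qualification

The following auxiliary lemma is Sard's theorem when $K$ is a point.

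**Lemma 6.1** *Let $K\subset\mathbb R^m$ be nonempty, compact and convex. For almost every $b$, there are no $x$ and $\nu\ne0$ with $g(x)+b\in K$, $\nu\in N_K(g(x)+b)$ and $\nabla g(x)^\top\nu=0$.*

**Proof.** Let $U\subseteq\mathbb R^l$ be open, let $p,\nu:U\to\mathbb R^m$ be $C^\infty$ with $\|\nu\|=1$, and let $A=\{t\in U\mid\nu(t)^\top\nabla p(t)=0\}$. For $A'\subseteq A$ put
$$\Sigma(A')=\{k-p(t)\mid t\in A',\ k\in K,\ \nu(t)\in N_K(k)\}.$$
We prove by induction on $l$ that $\Sigma(A)$ is null. The lemma follows on taking $t=(x,\theta)$ and $p(t)=g(x)$, with $\theta$ a local parameter for the point $\nu$ of the unit sphere. For $l=0$ the set $\Sigma(A)$ lies in a hyperplane. Let $l\ge1$.

*Step 1: reduction to flat points.* Call a subset of $U$ thin if countably many $C^\infty$ hypersurfaces cover it. By induction and the chain rule, $\Sigma(A')$ is null for thin $A'\subseteq A$.

Fix $r$ and let $A_r=\{t\in A\mid\operatorname{rank}\nabla\nu(t)=r\}$. Remove all points that have a neighbourhood in which $A_r$ is thin. Countably many such neighbourhoods suffice, so the removed set is thin. It remains to treat the rest, which we call $A^\circ$.

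If a $C^\infty$ function vanishes on $A^\circ$ within some open set, then so does its gradient. Otherwise $A^\circ$ would lie in a hypersurface near one of its points, and $A_r$ would be thin there. By iteration, all derivatives of the function vanish on that part of $A^\circ$.

Near a point of $A^\circ$, choose coordinates $t=(u,v)$ in which $u$ consists of $r$ components of $\nu$, and fix a compact cube $G$ in these coordinates. The rank condition gives $\nabla_v\nu=0$ on $A^\circ$. Hence $\nabla_v\nu$ and $\nu^\top\nabla p$ vanish to infinite order on $A^\circ\cap G$. It suffices to show that $\Sigma(A^\circ\cap G)$ is null.

*Step 2: an inequality.* Let $N=2l+2$. Take $t=(u,v)$ and $t'=(u',v')$ in $A^\circ\cap G$ at distance at most $\delta\le1$, and put $t''=(u,v')$. On the segment $[t,t'']$ we have $\nu=\nu(t)+O(\delta^N)$ and $\nu^\top\nabla p=O(\delta^N)$. So $\nu(t)^\top\nabla p=O(\delta^N)$ on this segment. Integrating along it and then expanding $p$ at $t''$, we get
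$$\nu(t)^\top(p(t')-p(t))=O(\delta^N+\|u'-u\|^2),$$
uniformly on $G$. Also $\|u'-u\|\le\|\nu(t')-\nu(t)\|$.

Let $G'$ be a subcube of diameter $\delta$, and put $\Sigma'=\Sigma(A^\circ\cap G')$ and $\eta=\delta^{l+1}$. Take $b=k-p(t)$ and $b'=k'-p(t')$ in $\Sigma'$, and write $\nu=\nu(t)$, $\nu'=\nu(t')$ and $\tau=\|\nu'-\nu\|$. Since $\nu^\top(k'-k)\le0$ and $\nu'^\top(k-k')\le0$, we obtain
$$\nu^\top(b'-b)\le c(\tau^2+\eta^2),\qquad\nu'^\top(b-b')\le c(\tau^2+\eta^2).\tag{13}$$
Here and below, the constants are independent of $\delta$ and $G'$.

*Step 3: packing.* Let $s,s'\in[2c+1,2c+2]$, and suppose that $y=b+s\nu$ and $y'=b'+s'\nu'$ satisfy $\|y'-y\|\le\eta$. By (13),
$$\tau\eta\ge(\nu'-\nu)^\top(y'-y)\ge\tfrac12(s+s')\tau^2-2c(\tau^2+\eta^2)\ge\tau^2-2c\eta^2,$$
so $\tau=O(\eta)$. Next,
$$\eta\ge\nu'^\top(y'-y)\ge s'-s-c(\tau^2+\eta^2).$$
With the symmetric inequality this gives $|s'-s|=O(\eta)$, and hence $\|b'-b\|=O(\eta)$. Fix $c_1$ such that both differences are less than $c_1\eta$.

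Choose $h$ points of $\Sigma'$ and at least $1/(c_1\eta)$ values of $s$, in both cases at mutual distance at least $c_1\eta$. The resulting points $b+s\nu$ are more than $\eta$ apart and lie in a fixed bounded set. Hence $h=O(\eta^{1-m})$. For a maximal choice, $h$ balls of radius $c_1\eta$ cover $\Sigma'$, so $\Sigma'$ has outer measure $O(\eta)$.

Dividing $G$ into $O(\delta^{-l})$ subcubes bounds the outer measure of $\Sigma(A^\circ\cap G)$ by $O(\delta)$. Let $\delta\to0$. Q.E.D.

### 6.2 Simple Points Are Generic

**Proposition 6.1** *Fix a frame. For almost every $(a,b)$, every local minimizer and every stationary point $x^*$ of (4) for which the frame covers $z^*=g(x^*)+b$ is simple with respect to this frame.*

**Proof.** For $S\in\{K,C\}$, let $\Phi_S$ be the map (10) formed with the unperturbed data. Call $(x,w)$ exceptional for $S$ if one of the following holds:

- $P_S$ is not differentiable at $w$;
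- $w$ belongs to $E$ but is not a Lebesgue density point of $E$;
- $\Phi_S$ has a singular Jacobian at $(x,w)$.

Points of the first two kinds form a null set, by the theorems of Rademacher and Lebesgue. A locally Lipschitz map of $\mathbb R^{n+m}$ into itself maps null sets to null sets. By the area formula, it also maps the points of the third kind to a null set. See [5] for these facts. We exclude the images of the exceptional points under $\Phi_K$ and $\Phi_C$, respectively, and all $(a,b)$ for which the conclusion of Lemma 6.1 fails for $K$.

Let $(a,b)$ be a remaining parameter, let $x^*$ be as stated, and put
$$\Lambda=\{\lambda\in N_K(z^*)\mid\nabla f(x^*)-a+J^\top\lambda=0\}.$$
For $\lambda\in\Lambda$ we have $\Phi_K(x^*,z^*+\lambda)=(a,b)$. Each solution of $\Phi_K=(a,b)$ is isolated, because $\Phi_K$ has a nonsingular Jacobian there. The convex set $\Lambda$ therefore has at most one element.

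For any $y\in Z\cap B$, the compact convex set $K_y=\operatorname{conv}(K\cup\{y\})$ lies in $Z$, and $N_{K_y}(z^*)\subseteq N_K(z^*)$. Replace $Z$ by $K_y$, either in (4) if $x^*$ is a local minimizer, or in the linearized problem if $x^*$ is stationary. By Lemma 6.1 the multiplier rule applies, and it gives an element of $\Lambda\cap N_{K_y}(z^*)$. Thus $\Lambda=\{\lambda^*\}$, and this one vector satisfies $\lambda^{*\top}(y-z^*)\le0$ for every $y\in Z\cap B$.

It follows that $\lambda^*\in N_C(z^*)$. With $w^*=z^*+\lambda^*$ we obtain $P_C(w^*)=z^*\in K$, so $w^*\in E$ and $\Phi_C(x^*,w^*)=(a,b)$. Hence $(x^*,w^*)$ is not exceptional for $C$. This gives (S2), and also (S3), because the Jacobian of $\Phi_C$ there is $M$.

Finally, $w^*$ is a density point of $E$. The open ball about $w$ of radius $\operatorname{dist}(w,E)$ misses $E$ and lies within distance $2\|w-w^*\|$ of $w^*$. Its radius is therefore $o(\|w-w^*\|)$, which is (S1). Q.E.D.

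**Proof of Theorem 2.1.** Apply Proposition 6.1 to the countably many frames of Lemma 3.1. Outside a single null set, all the points $x^*$ in question are simple. Property 1 follows from Proposition 4.1, properties 2 and 3 from Theorem 5.1, and property 4 from Proposition 4.2. In property 3 the iteration can be continued, since by (5) a small neighbourhood of $(x^*,\lambda^*)$ is invariant. The last assertion follows in the same way from Propositions 3.1 and 4.2. Q.E.D.

## 7 Two Complements

### 7.1 Decomposition into Convex Pieces

Let $Z=Z_1\cup\dots\cup Z_p$ with closed convex sets $Z_i$. The freedom to choose the model gives a generic version of the piecewise SQP theorem of [6]. We also obtain finite termination of the decomposition method of [14, Section 6], without convexity of the data or linear independence.

**Corollary 7.1** *For such $Z$ and almost every $(a,b)$, the following statements hold for (4).*

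1. *At every local minimizer, properties 2 and 3 of Theorem 2.1 remain valid if each step is taken over one arbitrarily chosen piece that contains $z^*$.*
2. *For each $i$, the problem with $Z_i$ in place of $Z$ has finitely many stationary points in any bounded set. In particular, the decomposition method stops after finitely many iterations if the feasible set is bounded.*

**Proof.** For a rational ball $B$ that meets $Z$, let $K$ be the intersection of $B$ with all the pieces that meet $B$. If $K\ne\emptyset$, then $(B,K)$ is a frame, and $Z_i\cap B$ is a model for each of these pieces. Such frames cover $Z$. Statement 1 now follows from Proposition 6.1 and Theorem 5.1.

For statement 2, apply Lemma 6.1 and Proposition 6.1 to the structure set $Z_i$ and its frames $(B,Z_i\cap B)$. Let $x^j\to\bar x$ be stationary points. They have multipliers, which are bounded by the conclusion of Lemma 6.1 at $\bar x$. So $\bar x$ has a multiplier, and is therefore stationary and simple. Statements 3 and 1 of Proposition 4.1 give $x^j=\bar x$ for large $j$. This proves finiteness. As noted in [14], the decomposition method terminates when each piece has finitely many stationary values. Q.E.D.

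The choice in statement 1 requires no knowledge of $z^*$: for $x$ near $x^*$, any piece nearest to $g(x)+b$ contains $z^*$.

### 7.2 Structure Sets That Are Not Star-Shaped

In the last example of Section 2.1, both (A1) and (A2) fail. We close by observing that (A2) alone also suffices generically, at the price of solving the subproblems globally in a small ball. The first part of the proof is the known derivation of generic quadratic growth from Alexandrov's theorem; compare [1].

**Proposition 7.1** *Let $Z$ be any closed set and fix $b$. For almost every $a$, each regular local minimizer $x^*$ of (4) admits a vector $\lambda^*\in N_Z(z^*)$ and constants $\varepsilon,c>0$ with the following property. For $(x,\lambda)$ near $(x^*,\lambda^*)$, the subproblem with the additional bound $\|d\|\le\varepsilon$ has global minimizers, and each of them gives an SQP step that satisfies (5).*

**Proof.** For each closed rational ball $U$ that meets the feasible set, the function
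$$\psi_U(a)=\max\{a^\top x-f(x)\mid x\in U,\ g(x)+b\in Z\}$$
is finite and convex. By Alexandrov's theorem [5], all these functions have second order expansions at almost every $a$. Fix such an $a$ and absorb $(a,b)$ into the data.

A local minimizer $x^*$ attains the maximum for some $U$ with $x^*\in\operatorname{int}U$, and is then the gradient of $\psi_U$ at $a$. The expansion gives $\beta>0$ with
$$h^\top(x-x^*)-f(x)+f(x^*)\le\beta\|h\|^2$$
for feasible $x\in U$ and small $h$. Taking $h=(x-x^*)/(2\beta)$ shows that $f$ grows quadratically on the feasible set near $x^*$.

Discard the inactive components, so that $J$ has full row rank, and take $\lambda^*$ from the multiplier rule. For small $\xi$ there is $y=x^*+\xi+O(\|\xi\|^2)$ with $g(y)=z^*+J\xi$. By (12), $f(y)-f(x^*)=q(\xi)+o(\|\xi\|^2)$, with $q$ as in Section 5. Hence, for some $\sigma,\varepsilon>0$,
$$q(\xi)\ge\sigma\|\xi\|^2\qquad\text{whenever }\|\xi\|\le2\varepsilon\text{ and }z^*+J\xi\in Z.$$

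Write $e=e(x,\lambda)$. A right inverse of $\nabla g(x)$ provides a vector $d_0=x^*-x+O(e^2)$ and a matrix $W=I+O(e)$ with $g(x)+\nabla g(x)d_0=z^*$ and $\nabla g(x)W=J$. Moreover,
$$\nabla_xL(x,\lambda^*)+\nabla^2_{xx}L(x,\lambda)d_0=O(e^2).\tag{14}$$
Under the substitution $d=d_0+W\xi$, the constraint of (2) becomes $z^*+J\xi\in Z$. By (14), the objective minus its value at $d_0$ becomes
$$q(\xi)+O(e^2\|\xi\|+e\|\xi\|^2).$$
For small $e$ the point $d_0$ is feasible, so minimizers exist, and each has $\xi=O(e^2)$. The additional bound is thus inactive, and the multiplier rule gives $\mu$ satisfying (3). Comparing (3) with (14) yields $\nabla g(x)^\top(\mu-\lambda^*)=O(e^2)$, and (5) follows. Q.E.D.
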